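# Power-mean convexity of joint chance constraints with dependent normal rows: a universal threshold for independent columns with nonnegative means

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C25, 52A40, 60E15

**Keywords:** Linear joint chance constraints; Decision-dependent copula; Eventual convexity; Prékopa's theorem; B-theorem

**Abstract.** We study the constraint $\mathbb P\{Vx\le D\}\ge p$, $x\ge0$, where $V$ is a normal matrix with nonnegative means and independent columns. Some positive correlation between columns is also allowed. The covariance within each column is arbitrary, so the rows are dependent and their copula varies with $x$. We prove that the positive feasible points form a convex set in the variables $\log x_j$ whenever $p\ge0.95$, whatever the dimensions and the data. More generally, they form a convex set in the variables $x_j^r$ for $r\le1-\delta(p)$. The function $\delta$ is explicit, finite for $p>1/2$, and of order $1/\log\frac1{1-p}$ as $p\to1$. This order is optimal, and the exponent $r=1$ fails at every level. The proof extends Prékopa's theorem, at high probability levels, to independent normal terms whose standard deviations depend on the decision. It also shows that the Gaussian B-theorem needs no symmetry assumption for convex sets of measure at least $0.95$.

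## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}\min\quad&c(x)\\ \text{subject to}\quad&\mathbb P\{Vx\le D\}\ge p,\\&x\in Q.\end{aligned}\tag{1}
$$

Here $Q\subset\mathbb R^n_+$, $D\in\mathbb R^K$ and $p\in(1/2,1)$. The $K\times n$ matrix $V=[v_1,\dots,v_K]^\top$ has jointly normal entries. The row $v_i$ has mean $\mu_i$, and $\lambda_{i,\min}$ is the smallest eigenvalue of its covariance matrix. The feasibility set is written $S(p)$.

When only the right-hand side is random and its law is log-concave, Prékopa's theorem gives convexity at every level [2]. A random matrix is harder, because the decision then changes the covariance of $Vx$. For $p\ge1/2$, the chance constraint defines a convex set if there is one row [3], or if all covariances and cross-covariances of the rows are proportional to one matrix [2,4]. Henrion and Strugarek [5] proved convexity for independent normal rows above a threshold $p^*$. Cheng, Houda and Lisser [6] allowed elliptical rows coupled by a fixed copula. Nguyen, Lisser and Liu [1] let the copula of $Vx$ depend on $x$. They require it to be of Gumbel–Hougaard type, with a curvature condition on its parameter; see also [7]. Another approach uses the radial decomposition of elliptical laws [8,9], and its thresholds depend on the dimension of the noise.

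Two difficulties remain after [1]. First, the copula of $Vx$ is prescribed there, whereas a normal matrix produces a Gaussian copula whose whole correlation matrix can move with $x$. Second, for normal rows the thresholds of [1,5] are at least $\Phi(\|\mu_i\|/\sqrt{\lambda_{i,\min}})$, where $\Phi$ is the standard normal distribution function. A row of 100 independent coefficients with mean $1$ and standard deviation $0.1$ already requires $p>\Phi(100)$. We therefore ask what convexity is present at a level such as $0.95$, for the copula that the matrix actually generates.

We answer this for matrices with nonnegative means and independent columns, and for the wider class in Assumption 1. Independent columns describe activities that consume several resources, with an arbitrary correlation pattern for each activity. Ordinary convexity has no threshold valid for the whole class. Convexity with respect to any power mean of exponent $r<1$ does have one.

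Logarithmic variables were used for independent normal rows by Liu, Lisser and Chen [10]. For dependent rows, the closest result we know is the B-theorem of Cordero-Erausquin, Fradelizi and Maurey [11]. It states that the standard Gaussian measure of $\mathrm{diag}(e^{t_1},\dots,e^{t_d})A$ is log-concave in $t$ when $A$ is convex and *symmetric*. The constraints in (1) are one-sided, and without symmetry the B-theorem is false in general [12,13].

The contributions are as follows.

- Relative to [2], we obtain log-concavity at high levels when the standard deviations of independent normal terms also depend on the decision, provided they are $r$-convex with $r\le1-\delta(p)$ (Theorem 1 and Corollary 1).
- Relative to [1,5–9], the threshold under Assumption 1 does not depend on $n$, $K$, the means or the covariances (Theorem 2). The conclusion is convexity in the variables $x_j^r$. The gap $1-r$ has the optimal order as $p\to1$ (Theorem 3).
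- Relative to [11], symmetry is replaced by the condition that the sets have measure at least $0.95$. This number cannot be lowered to $0.79$ (Corollary 2).

The main new step is the inequality of Lemma 5. It enters the $L^2$ method used for the B-theorem and Prékopa's theorem in [11,14]. Its proof uses Föllmer's process [15,16] and Gross's hypercontractivity argument [17]. The idea of estimating transport costs by differentiating that process comes from Mikulincer and Shenfeld [18] and Klartag and Lehec [19].

Section 2 collects known results and reformulates the constraint. Section 3 proves a local concavity property. Section 4 derives the main theorems and evaluates the constants, and Section 5 concludes.

## 2. Basic concepts and preliminary results

We write $\phi=\Phi'$, $\gamma$ for the standard Gaussian measure, and $\mathbf 1$ for a vector of ones. Inequalities between vectors are componentwise. For a matrix, $\|\cdot\|$ is the operator norm.

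**Definition 1.** For $a,a'>0$ and $t\in[0,1]$, the power mean of exponent $r$ is

$$
M_r(a,a';t)=\big((1-t)a^r+ta'^r\big)^{1/r}\quad(r\neq0),\qquad M_0(a,a';t)=a^{1-t}a'^t .
$$

For $t\in(0,1)$ it extends continuously to $a,a'\ge0$. On vectors it acts componentwise. It is nondecreasing in $r$.

**Definition 2.** A set $A\subset\mathbb R^n_+$ is *$M_r$-convex* if $M_r(x,x';t)\in A$ for all $x,x'\in A$ and $t\in(0,1)$. A nonnegative function $s$ on a convex set is *$r$-convex* if $s((1-t)x+tx')\le M_r(s(x),s(x');t)$.

A subset of $(0,\infty)^n$ is $M_r$-convex exactly when it is convex in the variables $x_j^r$, or $\log x_j$ if $r=0$. Boxes and downward closed convex subsets of $\mathbb R^n_+$ are $M_r$-convex for every $r\le1$.

**Proposition 1** (Prékopa [2], Ehrhard [20]). *If $A$ is convex and $0<\gamma(A)<1$, then $y\mapsto\log\gamma(A-y)$ and $y\mapsto\Phi^{-1}(\gamma(A-y))$ are concave.*

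**Proposition 2** (Bakry–Émery, see [21]). *Let a probability measure have density $e^{-\Theta}$, with $\Theta$ smooth and $\nabla^2\Theta\succeq I/t$. Then every bounded Lipschitz function $g$ satisfies*

$$
\operatorname{Ent}(g^2):=\mathbb E[g^2\log g^2]-\mathbb E[g^2]\log\mathbb E[g^2]\le2t\,\mathbb E|\nabla g|^2 .
$$

**Proposition 3** (see [11,14]). *Let $\rho$ be a probability measure proportional to $e^{-U}\gamma$, with $U$ smooth and convex. For every smooth $\psi\in L^2(\rho)$,*

$$
\operatorname{Var}_\rho\psi=\sup_{u\in C_c^\infty}\mathbb E_\rho\Big[2\langle\nabla\psi,\nabla u\rangle-\langle\nabla^2U\,\nabla u,\nabla u\rangle-\sum_k\big((\partial_ku)^2+|\nabla\partial_ku|^2\big)\Big].
$$

This combines two facts about the generator $\mathcal A=\Delta-\langle y+\nabla U,\nabla\rangle$. The functions $\mathcal Au$, $u\in C_c^\infty$, are dense among the centered functions in $L^2(\rho)$, and Bochner's formula expresses $\mathbb E_\rho(\mathcal Au)^2$ as the expectation of the subtracted terms.

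### 2.1. Reformulation of the probability function

**Assumption 1.** The entries of $V$ are jointly normal, the matrix $\mu=\mathbb EV$ has nonnegative entries, and

$$
\operatorname{Cov}(v_i,v_k)=\sum_{l=1}^L(R_l)_{ik}\,\Gamma_l,\qquad 1\le i,k\le K.
$$

The $R_l$ are arbitrary positive semidefinite $K\times K$ matrices. The $\Gamma_l$ are positive semidefinite $n\times n$ matrices with nonnegative entries.

Independent columns correspond to $\Gamma_l=e_le_l^\top$, and then $R_l$ is the covariance of column $l$. Independent rows with nonnegatively correlated entries correspond to $R_l=e_le_l^\top$. In general $\operatorname{Cov}(Vx)=\sum_l(x^\top\Gamma_lx)R_l$, so the copula of $Vx$ depends on $x$.

For independent centered normal vectors $Z_1,\dots,Z_L$ in $\mathbb R^K$, possibly degenerate, put

$$
F(s,b)=\mathbb P\Big\{\sum_{l=1}^Ls_lZ_l\le b\Big\},\qquad s\in\mathbb R^L_+,\quad b\in\mathbb R^K.\tag{2}
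$$

Under Assumption 1, take $Z_l\sim N(0,R_l)$. Then

$$
\mathbb P\{Vx\le D\}=F(s(x),b(x)),\qquad s_l(x)=\sqrt{x^\top\Gamma_lx},\qquad b(x)=D-\mu x.\tag{3}
$$

**Lemma 1.** *Let Assumption 1 hold and let $r\le1$. For $x^0,x^1\in\mathbb R^n_+$, $t\in(0,1)$ and $x=M_r(x^0,x^1;t)$,*

$$
s(x)\le M_r(s(x^0),s(x^1);t),\qquad b(x)\ge(1-t)b(x^0)+tb(x^1).
$$

**Proof.** The second inequality follows from $M_r\le M_1$ and $\mu\ge0$.

For the first, we may assume $\Gamma_l\ne0$ and, by continuity, $x^0,x^1>0$. Write $x^j=a_ju^j$ with $a_j=s_l(x^j)>0$. Then

$$
x=M_r(a_0,a_1;t)\,M_r(u^0,u^1;t'),\qquad t'=\frac{ta_1^r}{(1-t)a_0^r+ta_1^r}.
$$

The seminorm $s_l$ is nondecreasing on $\mathbb R^n_+$. Hence $s_l(M_r(u^0,u^1;t'))\le s_l((1-t')u^0+t'u^1)\le1$. □

The results are stated with the following functions of $p\in(1/2,1)$, where $z_p=\Phi^{-1}(p)$:

$$
\beta(p)=\frac{\phi(z_p)}{p\,z_p},\qquad \nu(p)=\sqrt{\frac{2(1-p)}p},\qquad \eta(p)=\min\Big\{1,\;2\int_0^1\Big(\frac t{2-t}\Big)^t\nu(p)^{1-t}\,dt\Big\},
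$$

$$
\delta(p)=\beta(p)+\big(1+\beta(p)\big)\eta(p).\tag{4}
$$

All four are nonincreasing. For $p>2/3$ we have $\eta(p)\le2/\log(1/\nu(p))$, and $\beta(p)=O(1-p)$ as $p\to1$. Therefore

$$
\delta(p)\le\frac{4+o(1)}{\log\frac1{1-p}}\qquad(p\to1).\tag{5}
$$

Section 4.2 verifies that $\delta(0.95)<1$.

**Remark 1.** By Lemma 1, it suffices to prove that $\log F$ is concave at high levels when $s$ moves along a power mean and $b$ moves along a segment, and that $F$ is nonincreasing in $s$ there.

### 2.2. Smoothing and moments of the conditioned noise

Each $Z_l$ is a sum of independent normal vectors of rank at most one. Repeating each $s_l$ accordingly, we may work with

$$
F(s,b)=\mathbb P\{B\,\mathrm{diag}(s)G\le b\},\qquad G\sim N(0,I_d),
$$

where $B$ is a $K\times d$ matrix. For $\varepsilon>0$ and an independent $G'\sim N(0,I_K)$, define

$$
F^\varepsilon(s,b)=\mathbb P\{B\,\mathrm{diag}(s)G+\varepsilon G'\le b\}.
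$$

**Definition 3.** A *smoothed indicator* is a function on $\mathbb R^d$ of the form

$$
\Psi(y)=\mathbb P\{By+\varepsilon G'\le b\}=\prod_{i=1}^K\Phi\Big(\frac{b_i-(By)_i}{\varepsilon}\Big)
$$

for some $B$, $b$ and $\varepsilon>0$. Its *mass* is $P=\int\Psi\,d\gamma$.

To $\Psi$ we associate the convex function $U=-\log\Psi$, the probability measure $\rho=\Psi\gamma/P$, and the matrix $N=I-\operatorname{Cov}(\rho)$. For a unit vector $\theta$, put

$$
\bar y_\theta=\mathbb E_\rho\langle y,\theta\rangle,\qquad \Lambda(\theta)=1-\mathbb E_\rho\langle y,\theta\rangle^2 .
$$

Thus $\theta^\top N\theta=\Lambda(\theta)+\bar y_\theta^2$.

**Lemma 2.** *For a smoothed indicator of mass $P$, the following hold.*

(i) *$N\succeq0$ and $\|N\|^2\le2(1/P-1)$.*

(ii) *If $P\ge p>1/2$, then $\bar y_\theta^2\le\beta(p)\Lambda(\theta)$. In particular, $\Lambda(\theta)\ge0$.*

**Proof.** See Appendix A. □

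## 3. Local concavity of $\log F^\varepsilon$

The goal of this section is Lemma 6. Until that lemma, we fix a smoothed indicator $\Psi$ of mass $P\ge p>1/2$ and a unit vector $\theta$. We abbreviate $\beta(p)$, $\nu(p)$, $\eta(p)$ to $\beta$, $\nu$, $\eta$.

For $t\in[0,1]$, define

$$
\Psi_t(y)=\mathbb E\,\Psi(y+\sqrt{1-t}\,G),\qquad f_t=\log\Psi_t,\qquad H_t=-\nabla^2f_t .
$$

These functions are smooth on $[0,1]\times\mathbb R^d$, and

$$
0\preceq H_t\preceq\varepsilon^{-2}B^\top B.\tag{6}
$$

The lower bound follows from Proposition 1. For the upper bound, note that $\Psi_t(y)=\Xi(By)$, where $\Xi$ is the convolution of a nonnegative function with the $N(0,\varepsilon^2I)$ density. The function $\log\Xi(\zeta)+|\zeta|^2/(2\varepsilon^2)$ is the logarithm of a Laplace transform, so it is convex.

Let $W$ be a standard Brownian motion. Föllmer's process is the solution of

$$
dY_t=dW_t+\nabla f_t(Y_t)\,dt.\tag{7}
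$$

By (6), the drift is Lipschitz. Moreover, the distance between two solutions driven by the same $W$ is nonincreasing.

The process $\Psi_t(y+W_t)$ is a bounded positive martingale. By Girsanov's theorem, the solution started at $y$ has density $\Psi(Y_1)/\Psi_0(y)$ with respect to Brownian motion started at $y$. Unless stated otherwise, we take $Y_0=0$. Then $Y_1\sim\rho$, and $Y_t$ has density $\Psi_t/P$ with respect to $N(0,tI)$.

Let $\theta_t$ be the derivative of $Y_t$ with respect to the starting point, in the direction $\theta$. It satisfies

$$
\theta_0=\theta,\qquad \dot\theta_t=-m_t,\qquad m_t:=H_t(Y_t)\theta_t ,
$$

and $|\theta_t|\le1$. Set

$$
\alpha(t)=\mathbb E|m_t|^2,\qquad \omega(t)=\mathbb E\langle m_t,\theta_t\rangle,\qquad \chi_t=(1-t)\|H_t(Y_t)\| .
$$

**Lemma 3.** *The following hold.*

(i) *$\mathbb E\chi_t^2\le\nu^2$ for $t\in[0,1)$.*

(ii) *$\omega\ge0$, $\omega(0)=\theta^\top N\theta$ and $\omega'=-\alpha$.*

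(iii) *For every $h\in C_c^\infty(\mathbb R^d)$,*

$$
T(h):=\mathbb E_\rho\partial_\theta h-\operatorname{Cov}_\rho(h,\langle y,\theta\rangle)=\int_0^1\mathbb E\langle\nabla h(Y_1),m_t\rangle\,dt .
$$

**Proof.** (i) The function $g\mapsto\Psi(y+\sqrt{1-t}\,g)$ is a smoothed indicator of mass $\Psi_t(y)$. By (A.1), its matrix $N$ equals $(1-t)H_t(y)$. Lemma 2(i) gives $\chi_t^2\le2(1/\Psi_t(Y_t)-1)$. The density of $Y_t$ shows that $\mathbb E[1/\Psi_t(Y_t)]=1/P\le1/p$.

(ii) We have $\partial_tf+\frac12\Delta f+\frac12|\nabla f|^2=0$. Differentiating twice in space gives

$$
\big(\partial_t+\tfrac12\Delta+\langle\nabla f,\nabla\rangle\big)H=H^2 .
$$

By Itô's formula, the drift of $m_t$ is $H_t^2\theta_t+H_t\dot\theta_t=0$. Since $m_t$ is bounded, it is a martingale. Now

$$
d\langle m_t,\theta_t\rangle=\langle\theta_t,dm_t\rangle-|m_t|^2dt,
$$

so $\omega'=-\alpha$. The other two claims follow from $H_t\succeq0$ and $H_0(0)=N$.

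(iii) If (7) starts at $a\theta$, the law of $Y_1$ is proportional to $e^{a\langle y,\theta\rangle}\rho(dy)$. Differentiating $\mathbb Eh(Y_1)$ at $a=0$ gives

$$
\operatorname{Cov}_\rho(h,\langle y,\theta\rangle)=\mathbb E\langle\nabla h(Y_1),\theta_1\rangle .
$$

It remains to use $\theta-\theta_1=\int_0^1m_t\,dt$. □

Let $(\mathcal F_t)$ be the filtration of $W$, and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Lemma 4.** *Let $h\in C_c^\infty(\mathbb R^d)$ and $g_t=\mathbb E\big[|\nabla h(Y_1)|\,\big|\,\mathcal F_t\big]$. Then*

$$
\|g_t\|_{1+1/t}^2\le\mathbb E_\rho|\nabla h|^2,\qquad 0<t\le1 .
$$

**Proof.** See Appendix B. □

The next estimate is the central one. Its right-hand side is proportional to $\Lambda(\theta)$ in each direction separately. This will allow us to sum over all directions without any loss in the dimension.

**Lemma 5.** *For every $h\in C_c^\infty(\mathbb R^d)$,*

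$$
\big(\mathbb E_\rho[h\,\partial_\theta U]\big)^2\le\delta(p)\,\Lambda(\theta)\,\mathbb E_\rho\big[h^2+|\nabla h|^2\big].\tag{8}
$$

**Proof.** Put $\mathcal E=\mathbb E_\rho|\nabla h|^2$. We first show that

$$
T(h)^2\le\eta\,\omega(0)\,\mathcal E.\tag{9}
$$

By Lemma 3(iii),

$$
|T(h)|\le\int_0^1\mathbb E[|m_t|g_t]\,dt .
$$

We have $\mathbb Eg_t^2\le\mathcal E$ and $\int_0^1\alpha\le\omega(0)$. The Cauchy–Schwarz inequality therefore gives $T(h)^2\le\omega(0)\mathcal E$. This is (9) for the first entry of the minimum defining $\eta$.

For the second entry, fix $t\in(0,1)$. Since $H_t\succeq0$,

$$
|m_t|^2\le\frac{\chi_t}{1-t}\langle m_t,\theta_t\rangle,
$$

and hence

$$
|m_t|\le|m_t|^t\Big(\frac{\langle m_t,\theta_t\rangle}{1-t}\Big)^{(1-t)/2}\chi_t^{(1-t)/2}.
$$

Hölder's inequality with exponents $2/t$, $2/(1-t)$ and $2$ yields

$$
\big(\mathbb E[|m_t|g_t]\big)^2\le\alpha(t)^t\Big(\frac{\omega(t)}{1-t}\Big)^{1-t}\,\mathbb E[\chi_t^{1-t}g_t^2].\tag{10}
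$$

Note that $4/(1+t)\le1+1/t$. Hölder's inequality, Lemma 3(i) and Lemma 4 thus give

$$
\mathbb E[\chi_t^{1-t}g_t^2]\le(\mathbb E\chi_t^2)^{(1-t)/2}\,\|g_t\|^2_{4/(1+t)}\le\nu^{1-t}\mathcal E.\tag{11}
$$

Apply the weighted arithmetic–geometric mean inequality to $(2-t)\alpha/t$ and $\omega/(1-t)$. With Lemma 3(ii), this gives

$$
\alpha^t\Big(\frac\omega{1-t}\Big)^{1-t}\le\Big(\frac t{2-t}\Big)^t\big((2-t)\alpha+\omega\big),\qquad (2-t)\alpha+\omega=-\frac d{dt}\big[(2-t)\omega\big].\tag{12}
$$

In particular, $\int_0^1((2-t)\alpha+\omega)\,dt\le2\omega(0)$. Combining (10)–(12) with the Cauchy–Schwarz inequality in $t$, we obtain

$$
T(h)^2\le2\,\omega(0)\,\mathcal E\int_0^1\Big(\frac t{2-t}\Big)^t\nu^{1-t}\,dt .
$$

This proves (9).

Integration by parts gives $\mathbb E_\rho[h\,\partial_\theta U]=T(h)-\bar y_\theta\,\mathbb E_\rho h$. By (9) and the Cauchy–Schwarz inequality,

$$
\big(\mathbb E_\rho[h\,\partial_\theta U]\big)^2\le\big(\eta\,\omega(0)+\bar y_\theta^2\big)\big(\mathcal E+\mathbb E_\rho h^2\big).
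$$

Finally, $\omega(0)=\Lambda(\theta)+\bar y_\theta^2$, and $\bar y_\theta^2\le\beta\Lambda(\theta)$ by Lemma 2(ii). The first factor is therefore at most $\delta(p)\Lambda(\theta)$. □

**Lemma 6.** *Let $p>1/2$, $r\le1-\delta(p)$ and $\varepsilon>0$.*

(i) *At every point with $s>0$ and $F^\varepsilon(s,b)>1/2$, all derivatives $\partial F^\varepsilon/\partial s_k$ are nonpositive.*

(ii) *Let $s(t)=M_r(s^0,s^1;t)$ with $s^0,s^1>0$, and let $b(t)$ be affine. Then*

$$
\frac{d^2}{dt^2}\log F^\varepsilon(s(t),b(t))\le0
$$

*at every $t\in[0,1]$ where $F^\varepsilon(s(t),b(t))\ge p$.*

**Proof.** Absorb the value of $\mathrm{diag}(s)$ at the point under consideration into $B$. Then $s=\mathbf 1$ at that point, and $F^\varepsilon$ is the mass of a smoothed indicator. The derivatives of $U$ have polynomial growth, which justifies the differentiations below. Integration by parts gives

$$
\mathbb E_\rho[y_k\partial_kU]=\Lambda(e_k).\tag{13}
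$$

Thus $\partial\log F^\varepsilon/\partial s_k=-\Lambda(e_k)$, and (i) follows from Lemma 2(ii).

For (ii), put

$$
U(y,t)=-\sum_i\log\Phi\Big(\frac{b_i(t)-(By)_i}{\varepsilon}\Big),\qquad \Theta(y,t)=U(\mathrm{diag}(s(t))y,\,t).
$$

The function $U$ is jointly convex in $(y,t)$. Let $\mathcal H\ge0$ be the quadratic form of its full Hessian.

At the point under consideration, put $A=\mathrm{diag}(\dot s)$. The function $s_k^r$ is affine in $t$, or $\log s_k$ is if $r=0$. Hence $\ddot s_k=(1-r)\dot s_k^2$ there. Consequently,

$$
\begin{aligned}
\dot\Theta&=\langle\nabla U,Ay\rangle+\partial_tU,\\
\nabla\dot\Theta&=A\nabla U+\nabla^2U\,Ay+\nabla\partial_tU,\\
\ddot\Theta&=\mathcal H(Ay,1)+(1-r)\langle\nabla U,A^2y\rangle .
\end{aligned}
$$

Since $F^\varepsilon=\int e^{-\Theta}d\gamma$, we have

$$
(\log F^\varepsilon)''=\operatorname{Var}_\rho\dot\Theta-\mathbb E_\rho\ddot\Theta .
$$

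For $u\in C_c^\infty$, completing the square gives

$$
2\langle\nabla^2U\,Ay+\nabla\partial_tU,\nabla u\rangle-\langle\nabla^2U\,\nabla u,\nabla u\rangle-\mathcal H(Ay,1)=-\mathcal H(Ay-\nabla u,1)\le0 .
$$

By Proposition 3 and (13), it follows that

$$
(\log F^\varepsilon)''\le\sup_u\sum_k\mathbb E_\rho\Big[2\dot s_k\,\partial_kU\,\partial_ku-(\partial_ku)^2-|\nabla\partial_ku|^2\Big]-(1-r)\sum_k\dot s_k^2\Lambda(e_k).
$$

Apply Lemma 5 with $\theta=e_k$ and $h=\partial_ku$. It bounds the $k$-th expectation by $\delta(p)\dot s_k^2\Lambda(e_k)$. Hence

$$
(\log F^\varepsilon)''\le\big(\delta(p)-(1-r)\big)\sum_k\dot s_k^2\Lambda(e_k)\le0 .\qquad\square
$$

## 4. Convexity of the feasibility set $S(p)$

Lemma 6 applies only where the probability is at least $p$. We must still rule out a drop below $p$ between two feasible points, and then remove the smoothing.

**Theorem 1.** *Let $F$ be given by (2), for any independent centered normal vectors $Z_l$. Let $p\in(1/2,1)$ and $r\le1-\delta(p)$. Suppose that $F(s^0,b^0)\ge p$ and $F(s^1,b^1)\ge p$. If $t\in(0,1)$ and*

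$$
0\le s\le M_r(s^0,s^1;t),\qquad b\ge(1-t)b^0+tb^1,
$$

*then*

$$
F(s,b)\ge F(s^0,b^0)^{1-t}\,F(s^1,b^1)^t.\tag{14}
$$

**Proof.** *Step 1: the statement for $F^\varepsilon$, with $s,s^0,s^1>0$.* For $\lambda\ge0$ and $\tau\in[0,1]$, let

$$
P_\lambda(\tau)=F^\varepsilon\big(M_r(s^0,s^1;\tau),\,(1-\tau)b^0+\tau b^1+\lambda\mathbf 1\big).
$$

This function is jointly continuous and strictly increasing in $\lambda$. It tends to $1$ uniformly in $\tau$ as $\lambda\to\infty$. Let $\lambda^*$ be the least $\lambda\ge0$ with $\min_\tau P_\lambda(\tau)\ge p$. By Lemma 6(ii), $\log P_{\lambda^*}$ is concave on $[0,1]$.

Suppose that $\lambda^*>0$. Minimality gives $\min_\tau P_{\lambda^*}(\tau)=p$. But concavity places this minimum at an endpoint, and both endpoint values exceed $p$. Hence $\lambda^*=0$, and

$$
P_0(t)\ge P_0(0)^{1-t}P_0(1)^t\ge p .
$$

Raising the right-hand side to $b$ does not decrease $F^\varepsilon$. Now lower the scale vector to $s$ along a segment. By Lemma 6(i), $F^\varepsilon$ is nondecreasing along this segment as long as it exceeds $1/2$, and therefore along all of it. This proves (14) for $F^\varepsilon$.

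*Step 2: passage to the limit.* Fix $\lambda>0$. For $j=0,1$, let

$$
X_j=\max_i\big(B\,\mathrm{diag}(s^j)G-b^j\big)_i .
$$

We claim that $\mathbb P\{X_j<\lambda\}>p$. This is clear unless $\mathbb P\{X_j\le0\}=p$. In that case $X_j$, as a continuous function of $G$, takes both nonpositive and positive values. It therefore lies in $(0,\lambda)$ on a nonempty open set, which proves the claim.

Fatou's lemma gives

$$
\liminf_{\varepsilon\to0}F^\varepsilon(s^j+\varepsilon\mathbf 1,\,b^j+\lambda\mathbf 1)\ge\mathbb P\{X_j<\lambda\}\ge F(s^j,b^j).
$$

For small $\varepsilon$, Step 1 thus applies to these two points and to $(s^\varepsilon,b+\lambda\mathbf 1)$, where

$$
s^\varepsilon=\min\{s+\varepsilon\mathbf 1,\ M_r(s^0+\varepsilon\mathbf 1,s^1+\varepsilon\mathbf 1;t)\}
$$

componentwise. Since $s^\varepsilon\to s$ and the constraint region is closed,

$$
F(s,b+\lambda\mathbf 1)\ge\limsup_{\varepsilon\to0}F^\varepsilon(s^\varepsilon,b+\lambda\mathbf 1)\ge F(s^0,b^0)^{1-t}F(s^1,b^1)^t .
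$$

Letting $\lambda\downarrow0$ completes the proof. □

**Theorem 2.** *Let Assumption 1 hold, let $p\in(1/2,1)$ and $r\le1-\delta(p)$, and let $Q$ be $M_r$-convex. Then $S(p)$ is $M_r$-convex. For $x^0,x^1\in S(p)$ and $t\in(0,1)$,*

$$
\mathbb P\{V M_r(x^0,x^1;t)\le D\}\ge\mathbb P\{Vx^0\le D\}^{1-t}\,\mathbb P\{Vx^1\le D\}^t .
$$

*In particular, $r=0$ is admissible for $p\ge0.95$, and each $r<1$ is admissible above a level that depends on $r$ alone.*

**Proof.** Combine (3), Lemma 1 and Theorem 1. The last sentence follows from (5) and Table 1. □

**Remark 2.** For $r=0$, the covariance condition can be weakened. Let $C_{jk}$ be the cross-covariance matrix of columns $j$ and $k$. It suffices that $C_{jk}+C_{kj}\succeq0$ for all $j,k$. Indeed,

$$
\operatorname{Cov}(Vx)=\sum_jx_j^2C_{jj}+\sum_{j<k}x_jx_k(C_{jk}+C_{kj}),
$$

so Theorem 1 applies with the scales $\sqrt{x_jx_k}$, $j\le k$.

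**Remark 3.** In Theorem 2, suppose also that $Q\subset(0,\infty)^n$ and

$$
c(M_r(x,x';t))\le(1-t)c(x)+tc(x').
$$

Then every local minimizer of (1) is global, since the power-mean path to a better feasible point is feasible and improves the objective immediately. For weights $c_j\ge0$, admissible objectives include $\sum_jc_jx_j$, the function $-\sum_jc_j\log x_j$ if $r\ge0$, and $-\sum_jc_jx_j^r$ if $r>0$. Every posynomial is admissible if $r=0$.

Theorem 1 also gives ordinary convexity when the standard deviations themselves are $r$-convex. No sign condition on the means is needed.

**Corollary 1.** *Let $X$ be a convex set, $p\in(1/2,1)$ and $r\le1-\delta(p)$. Let $s_l:X\to\mathbb R_+$ be $r$-convex, let $b_i:X\to\mathbb R$ be concave, and let the $Z_l$ be independent centered normal vectors. Then*

$$
\Big\{x\in X:\ \mathbb P\Big\{\sum_ls_l(x)Z_l\le b(x)\Big\}\ge p\Big\}
$$

*is convex, and the probability function is log-concave on it.*

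**Proof.** Apply Theorem 1 along a segment joining two points of the set. □

For a positive definite matrix $\Sigma$, write $\gamma_\Sigma=N(0,\Sigma)$.

**Corollary 2** (B-theorem without symmetry). *Let $A_0,A_1\subset\mathbb R^d$ be closed convex sets with $\gamma_{\Sigma_j}(A_j)\ge0.95$ for $j=0,1$. For $t\in(0,1)$, put*

$$
A_t=(1-t)A_0+tA_1,\qquad \Sigma_t=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^t\Sigma_0^{1/2}.
$$

*Then*

$$
\gamma_{\Sigma_t}(A_t)\ge\gamma_{\Sigma_0}(A_0)^{1-t}\,\gamma_{\Sigma_1}(A_1)^t .
$$

*In particular, for every closed convex $A$, the vectors $u$ with $\gamma(\mathrm{diag}(e^{u_1},\dots,e^{u_d})A)\ge0.95$ form a convex set, and this measure is log-concave in $u$ on it. Both statements fail if $0.95$ is replaced by $0.79$.*

**Proof.** A linear change of variables makes $\Sigma_0=I$ and $\Sigma_1$ diagonal. We may assume that the closure of $A_t$ is not $\mathbb R^d$. It is then a countable intersection of half-spaces

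$$
\{y:\langle a_i,y\rangle\le(1-t)b_i^0+tb_i^1\},\qquad b_i^j=\sup_{y\in A_j}\langle a_i,y\rangle<\infty .
$$

Apply Theorem 1 with $r=0$ to the first $K$ half-spaces, and let $K\to\infty$. The boundary of a convex set is null, so the inequality follows. The second statement is the case $A_0=A_1=A$ with diagonal covariances.

For the last claim, take $A=(-\infty,z]\subset\mathbb R$ and put $\ell(z)=\phi(z)/\Phi(z)$. Then

$$
\frac{d^2}{du^2}\log\Phi(ze^u)\Big|_{u=0}=z\,\ell(z)\big[1-z(z+\ell(z))\big].
$$

At $z=0.82$ we have $\Phi(z)>0.79$ and $z(z+\ell(z))<0.97$, so this derivative is positive. □

### 4.1. Optimality of the exponent

Let $r^*(p)$ be the supremum of those $r\le1$ for which $S(p)$ is $M_r$-convex in every instance that satisfies Assumption 1 and has $Q=\mathbb R^n_+$.

**Theorem 3.** *Let $p\in(1/2,1)$, $z=\Phi^{-1}(\sqrt p)$ and $r\le1$. Suppose that*

$$
(1-r)\,z\,(z+\ell(z))<1.\tag{15}
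$$

*Then there is an instance with $K=2$, $Q=\mathbb R^4_+$ and independent nondegenerate normal entries with nonnegative means, for which $S(p)$ is not $M_r$-convex. In particular, ordinary convexity can fail at every level $p$. As $p\to1$,*

$$
\frac{1/2-o(1)}{\log\frac1{1-p}}\le1-r^*(p)\le\frac{4+o(1)}{\log\frac1{1-p}}.
$$

**Proof.** The instance is constructed in Appendix C. It gives the lower bound, because $z^2\sim2\log\frac1{1-p}$. The upper bound follows from Theorem 2 and (5). □

This is consistent with [5], whose threshold depends on the instance.

### 4.2. Numerical values and examples

The integrand in the definition of $\eta(p)$ is

$$
k_p(t)=2\Big(\frac t{2-t}\Big)^t\nu(p)^{1-t}.
$$

It is convex, since

$$
(\log k_p)''=\frac1t+\frac1{2-t}+\frac2{(2-t)^2}>0 .
$$

The trapezoidal rule therefore bounds its integral from above. For $p=0.95$ we have $\nu^2=2/19$. The values of $k_p$ at $0,\frac18,\dots,1$, rounded upward, are

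$$
0.649,\quad0.533,\quad0.529,\quad0.572,\quad0.658,\quad0.802,\quad1.030,\quad1.395,\quad2 .
$$

Hence $\eta(0.95)\le0.856$. The same nine nodes give the last two rows of Table 1. The first row uses $\eta\le1$.

**Table 1.** Upper bounds on the constants, and an admissible exponent.

| $p$ | $\beta(p)$ | $\eta(p)$ | $\delta(p)$ | $r$ |
|---|---|---|---|---|
| 0.70 | 0.95 | 1 | 2.9 | $-2$ |
| 0.95 | 0.067 | 0.856 | 0.981 | $0$ |
| 0.99 | 0.012 | 0.644 | 0.664 | $1/3$ |
| 0.999 | 0.002 | 0.472 | 0.475 | $1/2$ |

**Example 1** (allocation of measurements). Suppose that the $l$-th source of error is averaged over $x_l$ replications, with $x_l>0$ treated as continuous. The constraint is

$$
\mathbb P\Big\{\sum_lx_l^{-1/2}Z_l\le D\Big\}\ge p .
$$

The function $x_l^{-1/2}$ is $(-2)$-convex. By Corollary 1, the feasible allocations form a convex set for every $p\ge0.7$.

**Example 2** (binary decisions). Let $V$ have independent normal columns with means of any sign, and let $Z_j$ be the $j$-th centered column. For $p\ge0.99$, Corollary 1 with $r=1/3$ shows that

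$$
\Big\{x\in[0,1]^n:\ \mathbb P\Big\{\mu x+\sum_jx_j^3Z_j\le D\Big\}\ge p\Big\}
$$

is convex. Its binary points are exactly the binary solutions of $\mathbb P\{Vx\le D\}\ge p$. A linear 0–1 program with this chance constraint therefore has an exact formulation whose continuous relaxation is convex.

## 5. Conclusion

For normal matrices satisfying Assumption 1, the joint chance constraint is convex with respect to each power mean of exponent $r<1$, above a level that depends only on $r$. The copula may vary with the decision, and the level $0.95$ suffices for logarithmic variables. As $p\to1$, the best gap $1-r$ is determined up to a factor $8+o(1)$.

Some questions remain open. The best constant in Corollary 2 lies between $0.79$ and $0.95$, and we have not found it. The proof is specific to normal laws, so it does not cover the other elliptical families of [1]. Finally, maximizing a linear profit over continuous variables does not become a convex problem under our change of variables, and Theorem 3 shows that its feasibility set can be nonconvex at any level.

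## Appendix A. Proof of Lemma 2

Let $\Psi_0(a)=\int\Psi(a+y)\,\gamma(dy)$. This is the standard Gaussian measure in $\mathbb R^{d+K}$ of the convex set $\{(y,y'):By+\varepsilon y'\le b\}$, translated by $(-a,0)$. Differentiating the Gaussian density gives

$$
\partial_\theta\Psi_0(0)=P\bar y_\theta,\qquad \partial_\theta^2\Psi_0(0)=-P\Lambda(\theta),\qquad -\nabla^2\log\Psi_0(0)=N.\tag{A.1}
$$

(i) Proposition 1 gives $N\succeq0$. Put $v=\theta^\top N\theta\in[0,1]$. Since $\Psi\le1$, the density $\Psi/P$ has squared norm at most $1/P$ in $L^2(\gamma)$. The functions $1$, $\langle y,\theta\rangle$ and $(\langle y,\theta\rangle^2-1)/\sqrt2$ are orthonormal in that space. By Bessel's inequality,

$$
\frac1P-1\ge\bar y_\theta^2+\frac{(v-\bar y_\theta^2)^2}2=\frac{v^2}2+(1-v)\bar y_\theta^2+\frac{\bar y_\theta^4}2\ge\frac{v^2}2 .
$$

Taking the supremum over $\theta$ proves (i).

(ii) By Proposition 1, the function $w=\Phi^{-1}\circ\Psi_0$ is concave. Hence

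$$
\partial_\theta^2\Psi_0=\phi(w)\big(\partial_\theta^2w-w(\partial_\theta w)^2\big)\le-\frac w{\phi(w)}(\partial_\theta\Psi_0)^2 .
$$

At the origin, $w=z_P>0$. By (A.1), the inequality becomes $\bar y_\theta^2\le\beta(P)\Lambda(\theta)$. Thus $\Lambda(\theta)\ge0$, and (ii) follows from $\beta(P)\le\beta(p)$. □

## Appendix B. Proof of Lemma 4

Fix $\iota>0$, and put $u=(|\nabla h|^2+\iota)^{1/2}$. Define

$$
u_t(y)=\mathbb E[u(Y_1)\mid Y_t=y]=\frac{\mathbb E[(u\Psi)(y+\sqrt{1-t}\,G)]}{\Psi_t(y)} .
$$

This function is smooth and lies between two positive constants. It is Lipschitz in $y$, uniformly in $t$, because the flow of (7) does not increase distances. The process $u_t(Y_t)$ is a martingale, and $g_t\le u_t(Y_t)$.

Let $q=q(t)=1+1/t$, and set

$$
I(t)=\mathbb E\,u_t(Y_t)^q,\qquad J(t)=\mathbb E\big[(u_t^{q-2}|\nabla u_t|^2)(Y_t)\big].
$$

Itô's formula gives

$$
I'=q'\,\mathbb E[(u_t^q\log u_t)(Y_t)]+\tfrac12q(q-1)J .
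$$

Consequently,

$$
\frac d{dt}\frac{\log I}q=\frac1{q^2I}\Big[q'\operatorname{Ent}\big(u_t(Y_t)^q\big)+\frac{q^2(q-1)}2J\Big].\tag{B.1}
$$

The density of $Y_t$ is proportional to $\Psi_t(y)e^{-|y|^2/(2t)}$. By (6) and Proposition 2,

$$
\operatorname{Ent}\big(u_t(Y_t)^q\big)\le\frac{tq^2}2J .
$$

Since $q'=-1/t^2$ and $q-1=1/t$, the bracket in (B.1) is nonnegative. Therefore $\|u_t(Y_t)\|_{q(t)}\le\|u(Y_1)\|_2$. Letting $\iota\to0$ proves the lemma. □

## Appendix C. The instance in Theorem 3

Let $G_1,G_2$ be independent standard normal variables. For a large number $a>0$, take

$$
v_1=(1,G_1,0,0)^\top,\qquad v_2=(0,0,1,G_2)^\top,\qquad D_1=D_2=a+z .
$$

For $t$ near $0$, let $\sigma(t)=(1+rt)^{1/r}$, or $\sigma(t)=e^t$ if $r=0$. Put

$$
\kappa=z-\frac1{z+\ell(z)},\qquad u(t)=a\,\sigma(-\kappa t/a),\qquad x(t)=\big(u(t),\sigma(t),u(-t),\sigma(-t)\big).
$$

Then $x(0)=M_r(x(-t),x(t);1/2)$, and

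$$
\mathbb P\{Vx(t)\le D\}=\Phi(g(t))\,\Phi(g(-t)),\qquad g(t)=\frac{a+z-u(t)}{\sigma(t)} .
$$

Differentiating $g\sigma=a+z-u$ at $0$ gives

$$
g(0)=z,\qquad g'(0)=-\frac1{z+\ell(z)},\qquad g''(0)=-2g'(0)-(1-r)\Big(z+\frac{\kappa^2}a\Big).
$$

We have $(\log\Phi)'=\ell$ and $\ell'(z)=-\ell(z)(z+\ell(z))$. Hence

$$
(\log\Phi\circ g)''(0)=\ell(z)\Big[\frac1{z+\ell(z)}-(1-r)\Big(z+\frac{\kappa^2}a\Big)\Big].
$$

By (15), this is positive for large $a$. The even function $t\mapsto\mathbb P\{Vx(t)\le D\}$ then has a strict local minimum at $0$, with value $\Phi(z)^2=p$.

Fix a small $t>0$ and decrease $D$ slightly. The probability is then greater than $p$ at $x(t)$ and $x(-t)$, and less than $p$ at $x(0)$. These strict inequalities persist when a sufficiently small independent normal perturbation is added to every entry of $V$. □
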